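\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A sharp bound on the frequency range for the consistency of M estimates in periodic separable regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the separable regression model $y_i=\beta'h(x_i\alpha)+e_i$, $i=1,\dots,n$, where the $x_i$ are random, $\alpha\in\R^k$ is a vector of frequencies and $h$ is analytic and periodic. Although $h$ is bounded, M estimates computed over all frequencies can be inconsistent, so the consistency theorem of Fasano and Maronna (2012) does not hold in the generality stated. We determine how large a set of frequencies may be searched. There is a constant $R^*>0$ such that the M estimate computed over $\|\alpha\|\le\exp(Rn)$ is strongly consistent if $R<R^*$, and tends to infinity almost surely if $R>R^*$. We give a formula for $R^*$ that holds for any number of frequencies, any design density, and bounded or unbounded loss. For one frequency it reduces to a generalized mutual information. For a weak sum of sinusoids, $R^*$ is proportional to the classical asymptotic efficiency of the estimate.

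Key words and phrases: Separable models, M estimates, noncompact parameter space, frequency estimation, random sampling, sharp threshold.
\end{abstract}

\section{Introduction}

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. observations from
\begin{equation}
y_i=g(x_i,\theta_0)+e_i,\qquad g(x,\theta)=\beta'h(x\alpha),\qquad \theta=(\alpha,\beta)\in A\times B, \label{model}
\end{equation}
where $x_i\in\R$ is independent of $e_i$, $A\subset\R^k$, $B\subset\R^p$, and $h:\R^k\to\R^p$ has period one in each argument. The model is separable, that is, linear in $\beta$. The main example is the sum of sinusoids
\begin{equation}
g(x,\theta)=\sum_{j=1}^k\left\{\beta_{2j-1}\cos(2\pi\alpha_jx)+\beta_{2j}\sin(2\pi\alpha_jx)\right\}. \label{sinus}
\end{equation}
Others are obtained by adding an intercept, harmonics, or products of periodic factors. With known error scale, an M estimate (Huber, 1973) minimizes
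\[
\lambda_n(\theta)=\frac1n\sum_{i=1}^n\rho\left(y_i-g(x_i,\theta)\right)
\]
for a loss function $\rho$. The least squares estimate corresponds to $\rho(t)=t^2$.

Classical consistency theorems, such as that of Jennrich (1969), take the parameter set to be compact. Richardson and Bhattacharyya (1986) treated noncompact sets for least squares by means of the \v{C}ech-Stone compactification. Fasano and Maronna (2012) carried this approach over to M estimates in separable models. Their Theorem 1 asserts strong consistency on a noncompact $A$ provided that $h$ is bounded in $\alpha$ and some identifiability conditions hold.

Periodic models show that boundedness is not enough. Take $g=\beta\cos(2\pi\alpha x)$ with $\alpha\ge1$, $\beta\in\R$, $\beta_0\neq0$, uniform $x$ and normal errors. All seven assumptions of that theorem hold, for least squares and for the bisquare loss alike. Yet any sequence that minimizes $\lambda_n$, exactly or to within $o(1)$, has $\widehat\alpha_n\to\infty$. This is a special case of Theorem \ref{main} below, and reflects the familiar fact that a sinusoid of free frequency can nearly interpolate generic data (see Vapnik, 1998). The difficulty in their proof is that the points added by the compactification need not be limits of sequences in $A$. The example says nothing against the growth and decay models that motivated their paper.

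It is then natural to ask exactly how much of $A$ may be searched. Given $W_n\to\infty$, we consider any $\widehat\theta_n=(\widehat\alpha_n,\widehat\beta_n)\in A\times B$ with $\|\widehat\alpha_n\|\le W_n$ and
\begin{equation}
\lambda_n(\widehat\theta_n)\le\inf\left\{\lambda_n(\theta):\ \theta\in A\times B,\ \|\alpha\|\le W_n\right\}+o(1). \label{est}
\end{equation}

With equally spaced $x_i$ the range is limited by aliasing, and the classical theory works below the Nyquist frequency (Hannan, 1973). Random sampling removes aliasing (Shapiro and Silverman, 1960). Entropy conditions for least squares (van de Geer, 1987; van de Geer and Wegkamp, 1996) point to $\log W_n=o(n)$ as a sufficient condition. Sparse Fourier algorithms that choose their own sampling times need a number of samples logarithmic in the bandwidth, with unspecified constants (Price and Song, 2015). A sharp exponential threshold is known for the maximum likelihood estimation of one frequency or delay in continuous-time white Gaussian noise (Wozencraft and Jacobs, 1965; Merhav, 2011). We know of no exact threshold for random sampling, for a general loss, or for several frequencies.

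In this article we find the threshold for model (\ref{model}). The proof regards the phases $(x_i\alpha \bmod 1)_{i\le n}$ as a random code indexed by $\alpha$, and it uses three ideas from other fields. For one frequency the answer has the form of the generalized mutual information of mismatched decoding, which was derived for independent codewords (Kaplan and Shamai, 1993; Merhav et al., 1994). For several frequencies the codewords satisfy linear relations. These are handled by a maximum over linear images, like the one that Mosheiff et al.\ (2020) found for random linear codes over finite fields. Finally, a weak second moment bound is strengthened by concentration, as in Frieze (1990). Here the code is generated by $n$ real numbers with an arbitrary density, the same numbers carry the signal, frequencies may resonate with each other, and the amplitudes are unbounded.

\section{The assumptions}

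Throughout, $\rho$ is a $\rho$-function as in Maronna et al.\ (2006). Thus it is even and continuous, $\rho(0)=0$, and on $[0,\infty)$ it is nondecreasing, and strictly increasing as long as it stays below $S=\sup\rho\le\infty$. A prime denotes transposition, $(x,e,y)$ is a generic observation, and $g_0=g(\cdot,\theta_0)$. We assume:

\begin{description}
\item[A] $B$ is a closed cone, and $A=\{\alpha\in\R^k:|a'\alpha|\ge c_0\text{ for all }a\in\mathcal A\}$, where $c_0>0$ and $\mathcal A$ is a finite, possibly empty, subset of $\Z^k\setminus\{0\}$.

\item[B] $\E\rho(e+t)<\infty$ for every $t$.

\item[C] $\E\rho(e-t)>\lambda_0$ for every $t\ne0$, where $\lambda_0=\E\rho(e)$.

\item[D] $h$ is real analytic and has period one in each argument.

\item[E] If $\alpha\in A$ and $\beta\in B\setminus\{0\}$, then $g(\cdot,\alpha,\beta)$ is not identically zero.

\item[F] $x$ has a density.

\item[G] The set $\Theta_0=\{\theta\in A\times B:g(\cdot,\theta)=g_0\}$ is bounded.
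\end{description}

Some comments are in order. Conditions (B), (C) and (E), and the condition on the set $B$, correspond to those of Fasano and Maronna (2012). Note that (C) gives $\lambda_0<S$. The form of $A$ allows us to keep the frequencies apart. Condition (G) is identifiability, in a form that tolerates symmetries such as relabeling.

For model (\ref{sinus}) we take $B=\R^{2k}$ and define $A$ by $|\alpha_j|\ge c_0$ and $|\alpha_i\pm\alpha_j|\ge c_0$ for $i\neq j$. Then (E) follows from the linear independence of exponentials. If the $k$ true terms are nonzero, $\Theta_0$ consists of the permutations and sign changes of $\theta_0$, so (G) holds.

No moment of $x$ is required. By (D) and (F), an analytic function built from $h$ either vanishes identically or vanishes with probability zero. We use this repeatedly.

\section{The results}

Put $z=(x,e)$ and call $P$ its distribution; $y$ is a continuous function of $z$. Let $\T^d=\R^d/\Z^d$, with uniform probability $du$, and let $\T^0$ be a single point.

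Suppose that $\alpha=\nu+M\xi$, where $M$ is an integer matrix and $\xi$ is large. Then $x\alpha=x\nu+Mu$ modulo 1, with $u=x\xi\bmod1$. For a fixed $\xi$ the phase $u$ is nearly uniform and independent of $z$, but a search over many $\xi$ can make it depend on the data. This suggests the following definition.

A \emph{limit fit} of dimension $d\in\{0,\dots,k\}$ is a pair $(f,q)$. Here $q(u|z)$ is a conditional probability density on $\T^d$, and
\[
f(x,u)=\beta'h(x\nu+Mu),\qquad u\in\T^d,
\]
where $\nu\in A$, $\beta\in B$, and $M$ is an integer $k\times d$ matrix of rank $d$. Its \emph{loss} is
\[
\Lambda(f,q)=\E\int\ell(z,u)\,q(u|z)\,du,\qquad \ell(z,u)=\rho\left(y-f(x,u)\right).
\]
For an integer $r\times d$ matrix $L$ of rank $r\ge1$, let $q_L$ be the conditional density of $Lu\in\T^r$, and put
\[
I_L(q)=\E\int_{\T^r}q_L(v|z)\log q_L(v|z)\,dv,\qquad J(q)=\sup_L\frac{I_L(q)}{\operatorname{rank}L}.
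\]
We write $I(q)$ when $L$ is the identity, and set $J=0$ when $d=0$. The threshold is
\begin{equation}
R^*=\inf\left\{J(q):\ (f,q)\text{ is a limit fit with }\Lambda(f,q)<\lambda_0\right\}, \label{Rstar}
\end{equation}
with $\inf\emptyset=\infty$. Our main result is the following.

\begin{theorem}\label{main}
Assume (A)--(G), and let $W_n\to\infty$ with $n^{-1}\log W_n\to R\in[0,\infty]$, the value $W_n=\infty$ being allowed. Then $R^*>0$, and with probability one every sequence satisfying (\ref{est}) has the following properties.

(a) If $R<R^*$, the distance from $\widehat\theta_n$ to $\Theta_0$ tends to zero.

(b) If $R>R^*$, then $\|\widehat\alpha_n\|\to\infty$.

(c) If $0<R<\infty$, then $\lambda_n(\widehat\theta_n)\to\inf\{\Lambda(f,q):J(q)\le R\}$.
\end{theorem}

The theorem does not decide consistency at $R=R^*$. Explicit values of $R^*$ are given in Section 4.

We first collect some tools. The Kullback-Leibler divergence satisfies the Donsker-Varadhan formula
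\begin{equation}
\mathrm{KL}(Q\|Q_0)=\sup_\varphi\left\{\int\varphi\,dQ-\log\int\exp(\varphi)\,dQ_0\right\}, \label{DV}
\end{equation}
where $\varphi$ ranges over the bounded continuous functions (Dupuis and Ellis, 1997, Lemma 1.4.3). On $\R^2\times\T^r$, compactly supported $\varphi$ suffice, by dominated convergence. The divergence is convex and does not increase under measurable maps. The map $u\mapsto Lu$ sends the uniform distribution to the uniform distribution. Hence $J$ is convex and $I/d\le J\le I$.

For a given $f$ we have $0\le\ell(z,u)\le\bar\rho(e)$, where $\bar\rho(e)=\rho(|e|+\sup|f|+\sup|g_0|)$ is integrable by (B). Put $\ell_*(z)=\min_u\ell(z,u)$, and for $s\ge0$ let $q_s(u|z)$ be proportional to $\exp(-s\ell(z,u))$. Then
\begin{equation}
I(q_s)\le s\,\E\bar\rho(e)<\infty,\qquad \lim_{s\to\infty}\Lambda(f,q_s)=\E\ell_*(z). \label{gibbs}
\end{equation}
For instance, if $f=b\cos2\pi(x\nu_1+u)$, then $\E\ell_*=\E\rho((|y|-b)_+)\to0$ as $b\to\infty$. So $R^*<\infty$ in model (\ref{sinus}), and in the cosine model of the Introduction, unless $e=0$ a.s.

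Finally, write $\chi(t)=\exp(2\pi it)$. By (F) and the Riemann-Lebesgue lemma, $\E\,w(z)\chi(tx)\to0$ as $|t|\to\infty$ for every bounded measurable $w$. Let $G(z,u)$ be bounded, measurable in $z$ and continuous in $u\in\T^r$. Its Fej\'er means $G_K$ in $u$ satisfy $\E\sup_u|G-G_K|\to0$. It follows that
\begin{equation}
\E\,G(z,x\xi_n)\to\E\int G(z,u)\,du\quad\text{if }|a'\xi_n|\to\infty\text{ for all }a\in\Z^r\setminus\{0\}. \label{equi}
\end{equation}

The proof of the Theorem rests on three lemmas. The first shows that the data can produce nothing but limit fits.

\begin{lemma}\label{limits}
With probability one the following holds for all sequences $n_j\to\infty$ and $\theta_j=(\alpha_j,\beta_j)\in A\times B$. Suppose that
\[
R=\limsup n_j^{-1}\log(1+\|\alpha_j\|)<\infty,\qquad \bar\lambda=\limsup\lambda_{n_j}(\theta_j)<S.
\]
Then there are a subsequence and a limit fit $(f,q)$ with $J(q)\le R$ and $\Lambda(f,q)\le\bar\lambda$. Along the subsequence, $\theta_j\to(\nu,\beta)$ if $d=0$, and $\|\alpha_j\|\to\infty$ if $d\ge1$.
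\end{lemma}

\textbf{Proof of Lemma \ref{limits}:} We proceed in four steps.

\textbf{Step 1: the event of probability one.} For $1\le r\le k$ let $\Phi_r$ be a countable family of smooth compactly supported functions on $\R^2\times\T^r$, uniformly dense among the continuous compactly supported ones. Put
\[
c(\varphi)=\log\E\int\exp\varphi(z,u)\,du,\qquad
\Xi_K=\{\xi\in\R^r:|a'\xi|\ge K\text{ for }a\in\Z^r,\ 0<\|a\|\le K\}.
\]
Fix $\varphi\in\Phi_r$ and positive rationals $\varepsilon$ and $R_1$. By (\ref{equi}) there is a $K$ such that $\log\E\exp\varphi(z,x\xi)\le c(\varphi)+\varepsilon$ on $\Xi_K$.

The set $\{\xi\in\Xi_K:\|\xi\|\le\exp(R_1n)\}$ contains a $1/n$-net of itself with at most $(3n)^r\exp(rR_1n)$ points. At each of them, Markov's inequality shows that $n^{-1}\sum_i\varphi(z_i,x_i\xi)$ exceeds $c(\varphi)+rR_1+2\varepsilon$ with probability at most $\exp(-n(rR_1+\varepsilon))$. Moving $\xi$ by $1/n$ changes this average by $O(1/n)$. By the Borel-Cantelli lemma, almost surely for all large $n$,
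\begin{equation}
\frac1n\sum_{i=1}^n\varphi(z_i,x_i\xi)\le c(\varphi)+rR_1+3\varepsilon\quad\text{for all }\xi\in\Xi_K,\ \|\xi\|\le\exp(R_1n). \label{union}
\end{equation}
We work on the event where this holds for all $r,\varphi,\varepsilon,R_1$, and where the empirical distribution of the $z_i$ tends weakly to $P$.

\textbf{Step 2: the resonances.} Pass to a subsequence along which $a'\alpha_j$ has a limit in $[-\infty,\infty]$ for every $a\in\Z^k$. Let $V$ be the orthogonal complement of the set of those $a$ for which the limit is finite. Put $d=\dim V$, and let the columns of the integer matrix $M$ be a basis of $V$. Write $\alpha_j=\nu_j+M\xi_j$ with $\nu_j\perp V$. Then $\nu_j$ converges to some $\nu$.

If $b\in\Z^d\setminus\{0\}$, then $b'\xi_j=a'\alpha_j$, where $a=M(M'M)^{-1}b$ is a nonzero rational vector of $V$. Therefore
\begin{equation}
|b'\xi_j|\to\infty\quad\text{for all }b\in\Z^d\setminus\{0\}. \label{nonres}
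\end{equation}
If $a\in\mathcal A$ and $M'a=0$, then $|a'\nu|=\lim|a'\alpha_j|\ge c_0$. Each other $a\in\mathcal A$ excludes only a slab of values of $\xi$ from the condition $\nu+M\xi\in A$. So after shifting all the $\xi_j$ by a constant vector we may assume that $\nu\in A$.

\textbf{Step 3: the information.} Let $Q_j$ be the empirical distribution of $(z_i,x_i\xi_j\bmod1)$, $i\le n_j$. These distributions are tight. Along a further subsequence they tend weakly to some $Q$, whose first marginal is $P$.

Let $L$ be an integer $r\times d$ matrix of rank $r$. By (\ref{nonres}), $L\xi_j$ ultimately lies in each $\Xi_K$. Also $\|L\xi_j\|\le\exp(R_1n_j)$ ultimately, for each $R_1>R$. Hence (\ref{union}) gives
\[
\int\varphi(z,Lu)\,dQ-c(\varphi)\le rR\qquad(\varphi\in\Phi_r).
\]
By (\ref{DV}), the law of $(z,Lu)$ under $Q$ has divergence at most $rR$ from $P\times dv$. Taking for $L$ the identity, we see that $Q$ has a conditional density $q$. Taking all $L$, we get $J(q)\le R$.

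\textbf{Step 4: the loss.} By Skorokhod's representation there are variables $(z^j,u^j)\to(z,u)$ a.s., with laws $Q_j$ and $Q$. The number $\lambda_{n_j}(\theta_j)$ is the expectation of
\[
\rho\left(y^j-\beta_j'h(x^j\nu_j+Mu^j)\right).
\]
Suppose that $\|\beta_j\|\to\infty$ along a subsequence, on which we may assume that $\beta_j/\|\beta_j\|\to\gamma\in B$. The analytic function $\gamma'h(x\nu+Mu)$ is not identically zero, by (E) applied at $u=0$. So it is nonzero $Q$-a.s., and Fatou's lemma gives $\bar\lambda\ge S$, a contradiction. Hence $\beta_j\to\beta\in B$ along a subsequence, and Fatou's lemma now gives $\Lambda(f,q)\le\bar\lambda$. $\blacksquare$

\medskip
The second lemma is the converse: every limit fit with $J(q)<R$ is actually found by the search.

\begin{lemma}\label{real}
Let $(f,q)$ be a limit fit with coefficient vector $\beta$, and let $J(q)<R<\infty$. Then almost surely
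\[
\limsup_{n\to\infty}\ \min\left\{\lambda_n(\alpha,\beta):\alpha\in A,\ \|\alpha\|\le\exp(Rn)\right\}\le\Lambda(f,q).
\]
\end{lemma}

\textbf{Proof of Lemma \ref{real}:} If $d=0$, take $\alpha=\nu$ and apply the law of large numbers. Let now $d\ge1$.

\textbf{Step 1: reductions.} Convolve $q$ in $u$ with a Fej\'er kernel of high degree, and mix the result with a small multiple of the uniform density. By convexity and translation invariance this does not increase $J$. By dominated convergence it changes $\Lambda$ as little as we please. So we may assume that $q$ is bounded away from zero and that
\[
q(u|z)=\sum_{b\in C}w_b(z)\chi(b'u),\qquad C=\Z^d\cap[-K,K]^d,\quad K\geq1,\quad |w_b|\le1.
\]
Moreover $\ell\le\min(\ell,\tau)+(\bar\rho(e)-\tau)_+$. The sample mean of the last term does not involve $\alpha$, and its limit is small for large $\tau$. So we may also replace $\ell$ by $\min(\ell,\tau)$, and assume that $0\le\ell\le\tau$.

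Let $\mathcal H$ be the finite family of subgroups of $\Z^d$ generated by subsets of $C$. For $H\in\mathcal H$, of rank $r(H)$, put
\[
q_H(u|z)=\sum_{b\in H\cap C}w_b(z)\chi(b'u).
\]
Then $q_{\{0\}}=1$. If the rows of $L$ are a basis of $H\neq\{0\}$, comparing Fourier coefficients shows that $q_H(u|z)=q_L(Lu|z)$. Thus $q_H$ is bounded, is bounded away from zero, and satisfies
\begin{equation}
\E\int q\log q_H\,du=I_L(q)\le r(H)J(q). \label{qH}
\end{equation}

\textbf{Step 2: the trial frequencies.} Fix $R_1$ with $J(q)<R_1<R$, and let $N=\lceil\exp(R_1n)\rceil$. For $m\in\{1,\dots,N\}^d$ put
\[
\xi(m)=n\left\{m+N(n,n^2,\dots,n^d)'\right\},\qquad u^m=x\xi(m)\bmod1,
\]
and write $u_i^m$ for the value of $u^m$ at $x_i$. For fixed $a,b\in\Z^d$, all large $n$, and all $m,l$,
\begin{equation}
|a'\xi(m)+b'\xi(l)|\ge n\quad\text{unless }a+b=0\text{ and }b'(m-l)=0. \label{sep}
\end{equation}
Indeed, if $a+b\neq0$ the term containing $N(n,\dots,n^d)'$ dominates, and if $a+b=0$ the expression equals $n|b'(m-l)|$.

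In particular, for large $n$ all the vectors $\nu+M\xi(m)$ lie in $A$ and have norm at most $\exp(Rn)$. It is therefore enough to prove that $\limsup Y_n\le\Lambda$ a.s., where $\Lambda=\Lambda(f,q)$ and
\[
Y_n=\min_m\frac1n\sum_{i=1}^n\ell(z_i,u_i^m).
\]

\textbf{Step 3: the first moment.} Fix $\varepsilon>0$. Let $T_m$ be the event that
\[
\frac1n\sum_i\ell(z_i,u_i^m)\le\Lambda+\varepsilon,\qquad
\frac1n\sum_i\log q_H(u_i^m|z_i)\le r(H)R_1\quad\text{for all }H\in\mathcal H,
\]
and define
\[
X=\sum_m1_{T_m}\prod_{i=1}^nq(u_i^m|z_i).
\]
By (\ref{equi}) and (\ref{sep}), $c_m=\E\,q(u^m|z)\to1$ uniformly in $m$.

Consider the tilted law $c_m^{-1}q(u^m|z)\,dP$. Under it, the means of the bounded variables $\ell(z,u^m)$ and $\log q_H(u^m|z)$ tend, uniformly in $m$, to $\Lambda$ and to the left side of (\ref{qH}). By Chebyshev's inequality, $T_m$ has probability at least $1/2$ for a sample from this law when $n$ is large. Hence
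\[
\E X\ge\tfrac12\sum_mc_m^n\geq N^d\exp(-o(n)).
\]

\textbf{Step 4: the second moment.} Given $m$ and $l$, let $H\in\mathcal H$ be generated by the $b\in C$ with $b'(m-l)=0$, and put $r=r(H)$. For fixed $m$ and $H$ there are at most $N^{d-r}$ such $l$, because $l$ satisfies $r$ independent linear equations.

On $T_l$ we have $\prod_iq_H(u_i^l|z_i)\le N^r$. So the pair $(m,l)$ contributes at most $N^rD_{ml}^n$ to $\E X^2$, where
\[
D_{ml}=\E\,\frac{q(u^m|z)\,q(u^l|z)}{q_H(u^l|z)}.
\]
Since $b'\xi(m)=b'\xi(l)$ for $b\in H$, we have $q_H(u^l|z)=q_H(u^m|z)$. Put $G=q/q_H$ and expand $q(u^l|z)$, separating the terms with $b\in H$. This gives
\[
D_{ml}=c_m+\sum_{b\in C\setminus H}\E\left[G(z,u^m)\,w_b(z)\,\chi(b'u^l)\right].
\]
For $b\in C\setminus H$ we have $b'(m-l)\ne0$. Replace $G$ by a Fej\'er mean, at an arbitrarily small cost that does not depend on $n,m,l$. Each expectation becomes a finite sum of terms $\E\,w(z)\chi(tx)$, with $w$ from a fixed finite family of bounded functions and $t=a'\xi(m)+b'\xi(l)$. By (\ref{sep}), $|t|\ge n$. Thus $D_{ml}\to1$ uniformly, and
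\[
\E X^2\le|\mathcal H|\,N^{2d}\exp(o(n)).
\]
The Cauchy-Schwarz inequality now yields
\begin{equation}
\Pr(Y_n\le\Lambda+\varepsilon)\ge\Pr(X>0)\ge\frac{(\E X)^2}{\E X^2}\ge\exp(-o(n)). \label{weak}
\end{equation}

\textbf{Step 5: concentration.} Changing one $z_i$ changes $Y_n$ by at most $\tau/n$. By the bounded differences inequality (McDiarmid, 1989),
\[
\Pr(|Y_n-\E Y_n|>\varepsilon)\le2\exp(-2n\varepsilon^2/\tau^2).
\]
Together with (\ref{weak}), this forces $\E Y_n\le\Lambda+2\varepsilon$ for large $n$. The Borel-Cantelli lemma then gives $\limsup Y_n\le\Lambda+3\varepsilon$ a.s. $\blacksquare$

\medskip
The last lemma rules out ties with the true model.

\begin{lemma}\label{ties}
Let $\Lambda(f,q)\le\lambda_0$, and suppose that $J(q)<R^*$ or $J(q)=0$. Then $d=0$ and $(\nu,\beta)\in\Theta_0$.
\end{lemma}

\textbf{Proof of Lemma \ref{ties}:} We distinguish two cases.

\textbf{Case I: $J(q)=0$, or $f$ does not depend on $u$.} Then $\Lambda(f,q)=\E\int\rho(e+g_0(x)-f(x,u))\,du$. By (C) and independence, $f(x,u)=g_0(x)$ almost surely, and hence identically. Consequently $(\nu+M\xi,\beta)\in\Theta_0$ whenever $\nu+M\xi\in A$. If $d\ge1$, this condition excludes only finitely many slabs of values of $\xi$, which contradicts (G). So $d=0$.

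\textbf{Case II: $J(q)<R^*$ and $f$ depends on $u$.} By analyticity, $f(x,\cdot)$ is nonconstant for all but countably many $x$, and then its level sets are null. If in addition $\ell_*(z)<S$, the minimizers of $\ell(z,\cdot)$ lie in at most two level sets, so $q(\cdot|z)$ gives them no mass. The event $\ell_*<S$ has positive probability, since $\E\ell_*\le\lambda_0<S$. Therefore $\E\ell_*<\Lambda(f,q)\le\lambda_0$.

By (\ref{gibbs}), some $q_s$ has $J(q_s)<\infty$ and $\Lambda(f,q_s)<\lambda_0$. For small $\eta>0$ the density $(1-\eta)q+\eta q_s$ then has $J<R^*$ and loss below $\lambda_0$. This contradicts (\ref{Rstar}), so this case cannot occur. $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{main}:} Since $\lambda_n(\theta_0)\to\lambda_0$ a.s., we have $\limsup\lambda_n(\widehat\theta_n)\le\lambda_0<S$.

(a) Apply Lemma \ref{limits} to any subsequence of $\widehat\theta_n$. The resulting limit fit has $J\le R<R^*$ and $\Lambda\le\lambda_0$. By Lemma \ref{ties}, a further subsequence converges to a point of $\Theta_0$.

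(b) There is a limit fit with $J<R$ and $\Lambda<\lambda_0$. Lemma \ref{real}, applied with an exponent between $J$ and $R$, gives $\limsup\lambda_n(\widehat\theta_n)<\lambda_0$. If $\widehat\alpha_n$ had a bounded subsequence, Lemma \ref{limits} would give a limit fit with $d=0$ and $\Lambda<\lambda_0$. This is impossible by (C).

(c) The lower bound follows from Lemma \ref{limits}. For the upper bound, let $J(q)\le R$. The density $(1-\eta)q+\eta$ has $J<R$, and its loss tends to $\Lambda(f,q)$ as $\eta\to0$. Apply Lemma \ref{real} to a sequence of such fits whose losses approach the infimum.

It remains to show that $R^*>0$. Suppose that $R^*=0$. Apply the proof of (b) with $R=1/j$, $j=1,2,\dots$. Almost surely we can then choose $n_j\to\infty$ and $\theta_j$ such that $j\le\|\alpha_j\|\le\exp(n_j/j)$ and $\lambda_{n_j}(\theta_j)<\lambda_0$. Lemma \ref{limits} gives a limit fit with $d\ge1$, $J=0$ and $\Lambda\le\lambda_0$, contradicting Lemma \ref{ties}. $\blacksquare$

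\section{The value of the threshold}

For a single frequency, $R^*$ is the solution of a finite-dimensional problem, and the best loss can be identified.

\begin{theorem}\label{one}
Assume (A)--(G) with $k=1$. Then $R^*=\inf_{\beta\in B}\Gamma(\beta)$, where
\[
\Gamma(\beta)=\sup_{s\ge0}\left\{-s\lambda_0-\E\log\int_0^1\exp\left(-s\rho(y-\beta'h(v))\right)dv\right\}.
\]
Suppose in addition that $x$ is uniform on $[0,1]$, that $\alpha_0$ is a nonzero integer, and that $e$ has a density $p_e$. Call $p_y$ the density of $y$, and let $\mathcal I=\E\log\{p_e(e)/p_y(y)\}$ be the mutual information of $x$ and $y$. Then $R^*\le\mathcal I$, with equality when $\rho=\log\{p_e(0)/p_e\}$.
\end{theorem}

\textbf{Proof of Theorem \ref{one}:} Only fits with $d=1$ can have $\Lambda<\lambda_0$, and for them $J=I$. Passing from $u$ to $v=x\nu+Mu$ does not increase $I$, and every conditional density of $v$ arises with $M=1$ and the same value of $I$. So we may take $f=\beta'h(v)$.

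Applying (\ref{DV}) for each $z$, with $\varphi=-s\ell(z,\cdot)$, we obtain
\begin{equation}
\Lambda(f,q)\le\lambda_0\ \Longrightarrow\ I(q)\ge\Gamma(\beta). \label{dual}
\end{equation}
Hence $R^*\ge\inf\Gamma$. We now show that $R^*\le\Gamma(\beta)$ for each $\beta$. If $\beta'h$ is constant, it differs from $g_0$ by (G), and (C) gives $\Gamma(\beta)=\infty$. So let $\beta'h$ be nonconstant.

Suppose first that $\E\ell_*<\lambda_0$. The function $s\mapsto\Lambda(f,q_s)$ is continuous, exceeds $\lambda_0$ at $s=0$ by (C), and is ultimately below $\lambda_0$ by (\ref{gibbs}). Let $s_0$ be the infimum of the $s$ at which it is below $\lambda_0$. Then $\Lambda(f,q_{s_0})=\lambda_0$. The identity
\[
I(q_s)=-s\Lambda(f,q_s)-\E\log\int\exp(-s\ell)\,dv
\]
and continuity in $s$ give $R^*\le I(q_{s_0})\le\Gamma(\beta)$.

Suppose next that $\E\ell_*\ge\lambda_0$. The expression in braces is the sum of the nonnegative terms $s(\E\ell_*-\lambda_0)$ and $-\E\log\int\exp(-s(\ell-\ell_*))\,dv$. If $\ell_*=S$ a.s., the first tends to infinity with $s$. Otherwise the second does, because the minimizers of $\ell(z,\cdot)$ form a null set when $\ell_*(z)<S$. So $\Gamma(\beta)=\infty$, and the formula is proved.

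Under the additional hypotheses, $x\alpha_0\bmod1$ is uniform. Take $\beta=\beta_0$ and $q(v|z)=p_e(y-\beta_0'h(v))/p_y(y)$. Then $(v,y)$ has the law of $(x\alpha_0\bmod1,y)$, so that $\Lambda=\lambda_0$ and $I(q)=\mathcal I$. By (\ref{dual}), $R^*\le\Gamma(\beta_0)\le\mathcal I$.

Finally, let $\rho=\log\{p_e(0)/p_e\}$, and consider the density $p_\beta(t)=\int_0^1p_e(t-\beta'h(v))\,dv$. Taking $s=1$ gives, for every $\beta$,
\[
\Gamma(\beta)\ge\E\log\frac{p_e(e)}{p_\beta(y)}=\mathcal I+\mathrm{KL}(p_y\|p_\beta)\ge\mathcal I.\qquad\blacksquare
\]

We now turn to model (\ref{sinus}) with any number of terms, and with $A$ and $B$ as in Section 2. Let $g_0=tg_1$, where $g_1$ is a fixed member of the model with $k$ nonzero terms. For $1\le d\le k$ put
\[
\Delta_d=\inf\left\{\E\left(g_1(x)-g(x,\theta)\right)^2:\ \theta\in A\times B\text{ has at most }k-d\text{ nonzero terms}\right\}.
\]

\begin{theorem}\label{weaksig}
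Assume (B), (C) and (F). Suppose that $\rho$ has a Lipschitz derivative $\psi$, that the derivative $\dot\psi(e)$ exists a.s., that $\mu=\E\dot\psi(e)>0$, and that $\sigma^2=\E\psi(e)^2\in(0,\infty)$. Then
\[
\lim_{t\downarrow0}\frac{R^*}{t^2}=\frac{\mu^2}{2\sigma^2}\,\min_{1\le d\le k}\frac{\Delta_d}{d}.
\]
\end{theorem}

The ratio $\sigma^2/\mu^2$ is the usual asymptotic variance factor of the M estimate. By Theorem \ref{main}, about $(\log W)/R^*$ observations are needed to search the frequencies up to $W$. So for weak signals the classical relative efficiency of two M estimates, which is a local quantity, is also the inverse ratio of the sample sizes they need for the global search. For example, under normal errors a Huber or bisquare estimate with 95\% efficiency has, in the limit, 95\% of the exponent of least squares.

\medskip
\textbf{Proof of Theorem \ref{weaksig}:} Write $\|f\|_2^2=\E\int f^2du$, and let $\E_q$ denote expectation under $q(u|z)\,du\,dP$.

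\textbf{Step 1: a norm bound.} There is a $c>0$ such that
\begin{equation}
\|f\|_2\ge c\|\beta\|\quad\text{for all limit fits.} \label{norm}
\end{equation}
Fixing $u$ only shifts the phases of the terms. So it suffices to bound from below, over $\nu\in A$, the least eigenvalue of the Gram matrix of the $2k$ functions $\chi(\pm\nu_jx)$. From any sequence in $A$ extract a subsequence along which each difference of these $2k$ frequencies converges or tends to infinity. By (F), the Gram matrices then tend to a block diagonal matrix. Its blocks are Gram matrices of exponentials with distinct frequencies, and so are positive definite. This proves (\ref{norm}).

\textbf{Step 2: an expansion.} Write $f=\bar f+\tilde f$ with $\bar f=\int f\,du$. Then $\bar f$ consists of the terms that correspond to zero rows of $M$, and there are at most $k-d$ of them. Put $\delta=\|\beta\|+t$. If $\delta\to0$ and $I(q)\to0$, then
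\begin{equation}
\Lambda(f,q)-\lambda_0=\frac\mu2\left(\|\bar f-tg_1\|_2^2+\|\tilde f\|_2^2\right)-\E_q[\psi(e)\tilde f]+o(\delta^2). \label{expand}
\end{equation}
To see this, expand $\rho(e-w)$ to second order in $w=f-tg_1$, which is $O(\delta)$ uniformly. The remainder is at most $\delta^2$ times a uniformly bounded function of $e$ that tends to zero a.s. In the linear term, $\E[\psi(e)(\bar f-tg_1)]=0$, since (C) gives $\E\psi(e)=0$. In the quadratic term, Pinsker's inequality lets us replace $q$ by 1 at a cost of $O(\delta^2\sqrt{I(q)})$.

\textbf{Step 3: the upper bound.} Choose $d$, and a member $g$ of the model with at most $k-d$ nonzero terms. Put $\Delta=\E(g_1-g)^2$. Use the other $d$ terms to form
\[
\bar f=tg,\qquad \tilde f=tb\sum_{j=1}^d\cos2\pi(x\nu_j+u_j),\qquad b^2>2\Delta/d.
\]
Let $q$ be proportional to $\exp(\mu\sigma^{-2}\psi(e)\tilde f)$.

Given $z$, the $u_j$ are independent and have von Mises laws with parameter $\omega=\mu\sigma^{-2}tb\,\psi(e)$. For such a law the mean of the cosine is $\omega/2+o(\omega)$, and the divergence from the uniform law is $\omega^2/4+o(\omega^2)$, as $\omega\to0$. These quantities are always bounded by $|\omega|$ and $\omega^2$ respectively. By dominated convergence, $\E_q[\psi(e)\tilde f]\sim d\mu t^2b^2/2$, and each coordinate carries information $I_1\sim\mu^2t^2b^2/(4\sigma^2)$. Since $\|\tilde f\|_2^2=dt^2b^2/2$, formula (\ref{expand}) gives
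\[
\Lambda(f,q)-\lambda_0=\tfrac12\mu t^2\left(\Delta-db^2/2\right)+o(t^2),
\]
which is negative for small $t$.

If $L$ has rank $r$, choose $r$ independent columns and condition on the coordinates of $u$ that belong to the other columns. Then $Lu$ is the image of $r$ coordinates under a map that preserves uniformity. By convexity $I_L\le rI_1$, and so $R^*\le J(q)\le I_1$. Letting $b^2\downarrow2\Delta/d$ and $\Delta\downarrow\Delta_d$ proves the upper bound.

\textbf{Step 4: the lower bound.} By Step 3 it is enough to consider sequences of fits with $t\to0$, $\Lambda<\lambda_0$ and $J=O(t^2)$. For them $d\ge1$ and $I\le dJ=O(t^2)$.

We claim that $\beta\to0$. If not, pass to a subsequence with $\|\beta\|$ bounded away from zero. By (\ref{norm}) and the bound $\sup|f|\le\sqrt k\|\beta\|$, there is an $\eta>0$ such that ultimately $|f-tg_1|\ge\eta$ with probability at least $\eta$ under $P\times du$. Put $m_\tau(w)=\E\min(\rho(e-w),\tau)$. As $\tau\to\infty$, this function increases to $\E\rho(e-w)$, uniformly on compact sets by Dini's theorem. As $|w|\to\infty$ it tends to $\min(S,\tau)$, which exceeds $\lambda_0$ for $\tau>\lambda_0$. It follows from (C) that, for a large fixed $\tau$,
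\[
\liminf\E\int\min(\ell,\tau)\,du>\lambda_0.
\]
By Pinsker's inequality the same holds under $q$. This contradicts $\Lambda<\lambda_0$ and proves the claim.

Now fix $\kappa>0$. Applying (\ref{DV}) for each $z$,
\[
\kappa\,\E_q[\psi(e)\tilde f]\le I(q)+\E\log\int\exp(\kappa\psi(e)\tilde f)\,du
=I(q)+\tfrac12\kappa^2\sigma^2\|\tilde f\|_2^2+o(\delta^2).
\]
For the last equality, recall that $\int\tilde f\,du=0$, and put $s=\kappa|\psi(e)|\sup|\tilde f|$. The logarithm differs from its quadratic term by $O(s^2\min(1,s))$, by Taylor's formula for $s\le1$ and by Hoeffding's lemma for $s>1$. The expectation of this error is $o(\delta^2)$.

Substituting in (\ref{expand}) and using $\Lambda<\lambda_0$, we find
\[
\frac\mu2\|\bar f-tg_1\|_2^2+\frac{\mu-\kappa\sigma^2}{2}\|\tilde f\|_2^2\le\frac{I(q)}\kappa+o(\delta^2).
\]
With $\kappa=\mu/(2\sigma^2)$, this and (\ref{norm}) show that $\delta=O(t)$. With $\kappa=\mu/\sigma^2$ it then gives
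\[
J(q)\ge\frac{I(q)}d\ge\frac{\mu^2}{2\sigma^2}\,\frac{\Delta_d}{d}\,t^2-o(t^2).\qquad\blacksquare
\]

\medskip
\textbf{References}

Dupuis, P., Ellis, R.S., 1997. A Weak Convergence Approach to the Theory of Large Deviations. Wiley, New York.

Fasano, M.V., Maronna, R., 2012. Consistency of M estimates for separable nonlinear regression models. arXiv:1207.0473.

Frieze, A.M., 1990. On the independence number of random graphs. Discrete Math., 81, 171-175.

Hannan, E.J., 1973. The estimation of frequency. J. Appl. Probab., 10, 510-519.

Huber, P.J., 1973. Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist., 1, 799-821.

Jennrich, R.I., 1969. Asymptotic properties of non-linear least squares estimators. Ann. Math. Statist., 40, 633-643.

Kaplan, G., Shamai, S., 1993. Information rates and error exponents of compound channels with application to antipodal signaling in a fading environment. AE\"U, 47, 228-239.

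Maronna, R.A., Martin, R.D., Yohai, V.J., 2006. Robust Statistics: Theory and Methods. Wiley, New York.

McDiarmid, C., 1989. On the method of bounded differences. In Surveys in Combinatorics, Cambridge University Press, 148-188.

Merhav, N., 2011. Threshold effects in parameter estimation as phase transitions in statistical mechanics. IEEE Trans. Inform. Theory, 57, 7000-7010. arXiv:1005.3620.

Merhav, N., Kaplan, G., Lapidoth, A., Shamai, S., 1994. On information rates for mismatched decoders. IEEE Trans. Inform. Theory, 40, 1953-1967.

Mosheiff, J., Resch, N., Ron-Zewi, N., Silas, S., Wootters, M., 2020. LDPC codes achieve list decoding capacity. Proc. 61st IEEE Symposium on Foundations of Computer Science, 458-469.

Price, E., Song, Z., 2015. A robust sparse Fourier transform in the continuous setting. Proc. 56th IEEE Symposium on Foundations of Computer Science, 583-600.

Richardson, G.D., Bhattacharyya, B.B., 1986. Consistent estimators in nonlinear regression for a noncompact parameter space. Ann. Statist., 14, 1591-1596.

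Shapiro, H.S., Silverman, R.A., 1960. Alias-free sampling of random noise. J. Soc. Indust. Appl. Math., 8, 225-248.

van de Geer, S., 1987. A new approach to least-squares estimation, with applications. Ann. Statist., 15, 587-602.

van de Geer, S., Wegkamp, M., 1996. Consistency for the least squares estimator in nonparametric regression. Ann. Statist., 24, 2513-2523.

Vapnik, V.N., 1998. Statistical Learning Theory. Wiley, New York.

Wozencraft, J.M., Jacobs, I.M., 1965. Principles of Communication Engineering. Wiley, New York.

\end{document}
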